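\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\bs{X}}
\newcommand{\Sig}{\bs{\Sigma}_p}
\newcommand{\PP}{\bs{P}}
\newcommand{\Proj}{\bs{\Pi}}
\newcommand{\tauh}{\hat{\bs{\tau}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sharp lower bounds for the covariance matrix of Kendall's taus under exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

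\begin{document}
\maketitle

\begin{abstract}
Tests of exchangeability based on Kendall rank correlations require that the asymptotic covariance matrix of these correlations does not degenerate. We determine how close to degenerate it can be in dimension $d\ge4$, given the common Kendall correlation $\tau\in[0,1)$ and without smoothness assumptions. Among extendible (conditionally i.i.d.) copulas, the infimum of its smallest eigenvalue is asymptotic to $(1-\tau)^2/\log\{1/(1-\tau)\}$ as $\tau\to1$. Among all exchangeable copulas, its eigenvalue of multiplicity $d(d-3)/2$ can vanish if and only if $\tau\ge\tau_d=(d-2)(d-6)/d^2$. Below this threshold, the infimum of that eigenvalue has order $(\tau_d-\tau)^2/\log\{4/(1-\tau)\}$, uniformly in $d$. For every exchangeable copula, the residuals from equicorrelation have asymptotic variance at least $(1-\tau)^2/64$, and this order is optimal. We deduce that, in fixed dimension, the chi-square approximation to the jackknife statistic of Perreault, Ne\v{s}lehov\'a and Duchesne is uniform over extendible copulas with $\tau\le1-\eps_n$ if and only if $n\eps_n^2/\log n\to\infty$.
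\end{abstract}

\noindent{\it Keywords:} copula, degenerate $U$-statistic, exchangeability, Kendall's tau, uniform asymptotics.

\section{Introduction}

Many parsimonious models for a random vector $\X=(X_1,\dots,X_d)$ have an exchangeable copula. The $p=d(d-1)/2$ pair-wise Kendall's taus then share a common value $\tau$, and the model can be checked by comparing their empirical versions. \cite{PND}, henceforth PND, developed tests of this kind. They showed that the asymptotic covariance matrix $\Sig$ of the empirical taus has eigenvalues $\delta_1,\delta_2,\delta_3$ with multiplicities $1$, $d-1$ and $p-d$, and they expressed the test statistics and their limits in these terms.

Their limit theorems need $\Sig$ to be non-degenerate. The chi-square limit in their Proposition~5.1 uses its inverse. The high-dimensional approximation in their Corollary~5.3 uses a lower bound on certain variances, called (M.1), which their Proposition~5.4 derives from the assumption that $\Sig$ is positive definite in every dimension. These are conditions on an unknown copula. It is natural to ask how far they can be dropped, and what remains of the theory when the dependence is strong.

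In this paper, we answer both questions in terms of $\tau$. Set
\begin{equation}\label{eq:def}
\tau_d=\frac{(d-2)(d-6)}{d^2},\qquad \ell=\ell(\tau)=\log\frac{4}{1-\tau}.
\end{equation}
Our main result is that, uniformly in $d\ge4$ and $\tau\in[0,1)$,
\begin{equation}\label{eq:main}
\inf\delta_3=\frac{(\tau_d-\tau)_+^2}{\ell}\,\exp\{O(\ell^{-1/4})\},
\end{equation}
where the infimum is over exchangeable $d$-dimensional copulas with the given $\tau$. This identifies the exact threshold for $\delta_3=0$, the order of $\delta_3$ below the threshold, and the leading constant as $\tau\to1$. For copulas that extend to an infinite exchangeable sequence, \eqref{eq:main} holds with $1$ in place of $\tau_d$, and $\delta_3$ is the smallest eigenvalue. In that class, $\Sig$ is therefore positive definite unless the variables are comonotone.

We also show that (M.1) holds with the constant $(1-\tau)^2/64$ for every exchangeable copula in dimension $d\ge4$. The order is optimal, and no such bound exists for $d=3$ or for two exchangeable clusters. For fixed $d\ge4$, these results give the exact range in which the approximations of PND are uniform. The Normal approximation to the residuals is uniform over exchangeable copulas precisely when $1-\tau\gg n^{-1/2}$. The chi-square approximation is uniform over extendible copulas precisely when $1-\tau\gg(\log n/n)^{1/2}$.

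Upper bounds for the variance of Kendall's tau in terms of $\tau$ go back to \cite{DK}. The earlier results on non-degeneracy that we know of are qualitative. The closest is that of \cite{Pinelis}, who starts from the variance formula of \cite{Hoeffding} and derives a criterion on the support of a bivariate law, by taking a mixed difference over the corners of a rectangle. Our Lemma~\ref{lem:basic}(a) applies the same device to four exchangeable coordinates. \cite{Rublik} gives sufficient conditions for $\Sig$ to be non-singular, and \cite{KH} compare bivariate concordance measures through best and worst asymptotic variances. The structure of $\Sig$ under partial exchangeability is due to \cite{PDN}. Among recent works, \cite{MM} use the eigenstructure found by PND to compute efficiencies in elliptical models, and \cite{CD} obtain Gaussian approximations that allow a singular covariance but still depend on its spectrum. To our knowledge, no lower bound on $\delta_3$ in terms of $\tau$ was available.

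Section~\ref{sec:prelim} introduces notation and a formula for $\delta_3$. Sections~\ref{sec:eigen} and \ref{sec:M1} treat the eigenvalue and condition (M.1), respectively. Section~\ref{sec:null} draws the consequences for the null distributions, and Section~\ref{sec:disc} lists what is left open. Proofs are collected in the appendices. Results of PND are numbered as in the arXiv version.

\section{Preliminary considerations}\label{sec:prelim}

\subsection{Notation}

The letter $K$ denotes a positive absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. Vectors in $\mathbb{R}^p$ are indexed by unordered pairs $\{i,j\}$, and $\ave$ is the average over these pairs.

Let $\X$ have continuous margins and copula $C$, and let $\X'$ be an independent copy. A prime marks any quantity computed from $\X'$. Put
\[
s_i=\sgn(X_i-X_i'),\qquad D_{ij}=\Prob(s_i\ne s_j\mid\X),\qquad \bar D=\ave D_{ij}.
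\]
If $U_i$ is the probability integral transform of $X_i$, then $D_{ij}=U_i+U_j-2C_{ij}(U_i,U_j)$, where $C_{ij}$ is the copula of $(X_i,X_j)$. Kendall's tau of this pair is $\tau_{ij}=1-2\E D_{ij}$.

The vector $\tauh$ of empirical taus from a sample $\X_1,\dots,\X_n$ is the $U$-statistic with kernel $h(\X,\X')=(s_is_j)_{i<j}$. Its H\'ajek projection is $(2/n)\sum_\nu g(\X_\nu)$, where $g_{ij}(\X)=-2(D_{ij}-\E D_{ij})$. Its asymptotic covariance matrix is $\Sig=4\,\mathrm{cov}\{g(\X)\}$. Let $\PP$ be the orthogonal projection that subtracts from a vector the mean of its entries, and set
\begin{equation}\label{eq:v}
v=p^{-1}\tr(\PP\Sig\PP)=16\,\E\ave(D_{ij}-\bar D)^2 .
\end{equation}

\subsection{The exchangeable case}

When $C$ is exchangeable, we take $\X$ to have equal margins. Coordinates of $\X$ may be tied with one another, but almost surely none is tied with a coordinate of $\X'$. We may write $X_i=X_{(\pi(i))}$, where $X_{(1)}\le\dots\le X_{(d)}$ are the order statistics and $\pi$ is an independent uniform permutation.

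An entry of $\Sig$ now equals $\sigma_0$, $\sigma_1$ or $\sigma_2$, according to the number of indices that its two pairs share. By Proposition~4.1 of PND, for $d\ge4$ every matrix with this pattern equals $\delta_1\Proj_1+\delta_2\Proj_2+\delta_3\Proj_3$, where
\begin{gather*}
\delta_1=\sigma_2+2(d-2)\sigma_1+(p-2d+3)\sigma_0,\\
\delta_2=\sigma_2+(d-4)\sigma_1-(d-3)\sigma_0,\qquad \delta_3=\sigma_2-2\sigma_1+\sigma_0 .
\end{gather*}
Here $\Proj_1,\Proj_2,\Proj_3$ are fixed, mutually orthogonal projections of ranks $1$, $q_2=d-1$ and $q_3=p-d$. One has $\PP=\Proj_2+\Proj_3$, and the range of $\Proj_3$ consists of the vectors $\bs c$ with $\sum_{j\ne i}c_{ij}=0$ for every $i$.

We call $C$ \emph{extendible} if it is the law of the first $d$ terms of an infinite exchangeable sequence. In that case $\delta_1,\delta_2\ge0$ in every dimension, which forces $\sigma_1\ge\sigma_0\ge0$. Hence $\delta_1\ge\delta_2\ge\delta_3$.

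Let $\mu$ be the law of $(X_1,X_2)$. Let $R=A_1\times A_2$, where $A_1$ is the closed interval between $X_1$ and $X_2$, and $A_2$ is the closed interval between $X_3$ and $X_4$. The next lemma, proved in Appendix~\ref{app:prelim}, expresses $\delta_3$ through the mass of this random rectangle.

\begin{lemma}\label{lem:basic}
Let $C$ be exchangeable and $d\ge4$.
\begin{itemize}
\item[(a)] $\delta_3=16\,\E\{\mu(R)^2\}$, and $\|\Proj_3g(\X)\|\ge2\mu(R)$.
\item[(b)] With $N=\#\{i:X_i>X_i'\}$ and $f(N)=N(d-N)$, one has $1-\tau=4\,\E f(N)/\{d(d-1)\}$.
\item[(c)] For $w\in[0,1]$, consider the copula that equals a rescaled copy of $C$ on $[0,w]^d$ and puts its remaining mass on the main diagonal. It is exchangeable, and its values of $1-\tau$ and $\delta_3$ are those of $C$ multiplied by $w^2$ and $w^3$, respectively.
\end{itemize}
\end{lemma}

For the independence copula $C_\perp$, part (a) gives the familiar value $\delta_3=16/6^2=4/9$. By part (b), $\tau\ge-1/3$, so that $\ell>1$ in \eqref{eq:def}.

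\section{The least value of the third eigenvalue}\label{sec:eigen}

The following theorem contains \eqref{eq:main}. It is proved, together with its corollary, in Appendix~\ref{app:eigen}.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following hold for all $d\ge4$.
\begin{itemize}
\item[(a)] Every exchangeable copula with $\tau<1$ satisfies
\[
\delta_3\ge\frac{(\tau_d-\tau)_+^2}{\ell+K\ell^{3/4}} .
\]
\item[(b)] For every $\tau\in[0,1)$, there is an exchangeable copula with this value of Kendall's tau and
\[
\delta_3\le(1+K\ell^{-1/2})\,\frac{(\tau_d-\tau)_+^2}{\ell}.
\]
\item[(c)] Both statements hold for extendible copulas when $\tau_d$ is replaced by $1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $d\ge4$. An exchangeable copula with Kendall's tau $\tau$ and $\delta_3=0$ exists if and only if $\tau_d\le\tau\le1$. For an extendible copula, $\Sig$ is positive definite if and only if $\tau<1$.
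\end{corollary}

For instance, in dimension six there is an exchangeable copula whose Kendall matrix is the identity and for which at least nine of the fifteen eigenvalues of $\Sig$ vanish. The extremal copulas come from the following family.

\begin{example}\label{ex:family}
Let $V$ be uniform on $(0,1)$. Take an integer $m\ge0$ with $2m+4\le d$, and numbers $1\ge z_1>\dots>z_m>0$. Let $\X$ be a uniformly random arrangement of the following $d$ values:
\begin{itemize}
\item the two \emph{outer} values $4-V$ and $-2-V$;
\item the \emph{inner} values $V\pm z_1,\dots,V\pm z_m$ and $d-2-2m$ copies of $V$.
\end{itemize}
For $m=0$, one obtains $\tau=\tau_d$ and $\delta_3=0$. The two outer coordinates move against the others, which lowers $\tau$ without giving any mass to $R$.

To lower $\tau$ further, we use $m\ge1$. Roughly, $\tau_d-\tau$ is then $16d^{-1}\sum z_k$, while $\delta_3$ is $256d^{-2}\sum kz_k^2$. The best trade-off has $z_k$ decaying like $1/k$, as the upper quantiles of a Cauchy law do. The resulting harmonic sum is the logarithm in \eqref{eq:main}.
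\end{example}

\begin{remark}\label{rem:delta2}
Without extendibility, $\delta_3$ need not be the smallest eigenvalue. For even $d$, let $\X=V\bs\xi$, where $\bs\xi$ is independent of $V$ and uniform among the sign vectors with sum zero. Then $(s_1,\dots,s_d)$ equals $\bs\xi$ or $-\bs\xi'$, so $\sum_{j\ne i}D_{ij}$ does not depend on $i$. This means that $\delta_2=0$. The operation in Lemma~\ref{lem:basic}(c) preserves this property, so $\delta_2=0$ occurs at every $\tau\in[0,1]$.
\end{remark}

\section{Variances of the residuals}\label{sec:M1}

Under exchangeability, all diagonal entries of $\PP\Sig\PP$ equal $v$. Condition (M.1) of PND asks that they be bounded below by a positive constant. The next result shows that neither the threshold nor the logarithm of Theorem~\ref{thm:main} appears here. The proofs for this section are in Appendix~\ref{app:M1}.

\begin{theorem}\label{thm:M1}
Let $d\ge4$. Every exchangeable copula satisfies $v\ge(1-\tau)^2/64$. For every $\tau\in[0,1)$, some extendible copula with this value of Kendall's tau satisfies $v\le(2/3)(1-\tau)^2$.
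\end{theorem}

In high dimensions, the order $(1-\tau)^2$ persists for the average variance \eqref{eq:v} without any symmetry. In particular, it holds under the weaker hypothesis of equicorrelation. We have not tried to optimize the constants.

\begin{proposition}\label{prop:general}
Every copula of dimension $d\ge10^5$ satisfies $v\ge10^{-10}(1-\ave\tau_{ij})^2$.
\end{proposition}

Two examples mark the limits of Theorem~\ref{thm:M1}. Both rest on a classical fact, the inscribed angle theorem: the chord from a fixed point of a circle to a uniform point of that circle has a uniform direction modulo $\pi$. Hence $D_{ij}$ is constant whenever $(X_i,X_j)$ is a linear image of a uniform point on a circle.

\begin{example}
Let $\Phi$ be uniform on $(0,2\pi)$ and $X_i=\cos(\Phi-2\pi i/3)$ for $i\in\{1,2,3\}$. This vector is exchangeable, $\tau=-1/3$, and $\Sig=\bs0$. The condition $d\ge4$ is therefore necessary.
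\end{example}

\begin{example}\label{ex:two}
Split $\{1,\dots,d\}$ into two non-empty clusters, and let $\xi_1,\dots,\xi_d$ be independent fair signs, independent of $\Phi$. Set $X_i=\xi_i\cos\Phi$ in the first cluster and $X_i=\xi_i\sin\Phi$ in the second. The copula is exchangeable within each cluster, and all Kendall's taus are zero by symmetry. A pair with one member in each cluster is uniform on the circle, so $g_{ij}=0$ on the entire off-diagonal block. Subtracting block means does not change this. Thus (M.1) fails for the two-cluster hypothesis, whatever the cluster sizes.
\end{example}

\section{Consequences for the asymptotic null distributions}\label{sec:null}

\subsection{High-dimensional asymptotics}

For $v>0$, let
\[
\rho_n(C)=\sup_E|\Prob(\sqrt n\,\PP\tauh\in E)-\Prob(\bs Z\in E)|,\qquad \bs Z\sim\mathcal N_p(\bs0,\PP\Sig\PP),
\]
where $E$ ranges over hyper-rectangles. This quantity bounds the error in the approximation that PND use for the statistic $\sqrt n\,\|\PP\tauh\|_\infty$.

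Theorem~2.1 of PND, which builds on \cite{Chen}, bounds the corresponding distance for $\sqrt n\,\bs Q(\tauh-\E\tauh)$ by $\kappa(\underline b)\{B^4\log^7(np)/n\}^{1/6}$. It applies when $\log p<n$, the diagonal entries of $\bs Q\Sig\bs Q^\top$ are at least $\underline b>0$, and the absolute row sums of $\bs Q$ are at most $B\ge1$. By Theorem~\ref{thm:M1}, we may take $\bs Q=\PP/(1-\tau)$, $\underline b=1/64$ and $B=2/(1-\tau)$. This gives the following bound, which is trivial when $\log p\ge n$.

\begin{corollary}
For every $d\ge4$, $n\ge2$ and exchangeable copula with $\tau<1$,
\[
\rho_n(C)\le K\left\{\frac{\log^7(np)}{n(1-\tau)^4}\right\}^{1/6}.
\]
\end{corollary}

The exponents here are inherited from PND. What is new is that no assumption on $\Sig$ remains.

\subsection{Fixed $d$: the exact range of uniformity}

Let $\tauh^{(\nu)}=(n-1)^{-1}\sum_{\eta\ne\nu}h(\X_\nu,\X_\eta)$. The structured jackknife estimator of PND averages the entries of $4n^{-2}\sum_\nu(\tauh^{(\nu)}-\tauh)(\tauh^{(\nu)}-\tauh)^\top$ over the three types of entries. This averaging preserves the trace against each $\Proj_j$. Their Euclidean statistic, weighted by this estimator, is therefore
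\begin{equation}\label{eq:E}
E_{np}=\sum_{j=2}^3\frac{q_j\|\hat{\bs S}_j\|^2}{\hat B_j},\qquad
\hat{\bs S}_j=\frac n2\,\Proj_j\tauh,\qquad
\hat B_j=\sum_{\nu=1}^n\|\Proj_j(\tauh^{(\nu)}-\tauh)\|^2 .
\end{equation}
A term with $\hat B_j=0$ is set to zero. The test refers $E_{np}$ to the $\chi^2_{p-1}$ distribution. The next theorem is proved in Appendix~\ref{app:null}.

\begin{theorem}\label{thm:uniform}
Fix $d\ge4$ and let $\eps_n\in(0,1]$.
\begin{itemize}
\item[(a)] The supremum of $\rho_n(C)$ over exchangeable copulas with $\tau\le1-\eps_n$ tends to zero if and only if $n\eps_n^2\to\infty$.
\item[(b)] The supremum of $|\Prob(E_{np}\le x)-\Prob(\chi^2_{p-1}\le x)|$ over $x\in\mathbb R$ and extendible copulas with $\tau\le1-\eps_n$ tends to zero if and only if $n\eps_n^2/\log n\to\infty$.
\end{itemize}
\end{theorem}

The counterexamples in part (a) are themselves extendible. The gap between the two ranges thus comes from weighting by the inverse covariance matrix. Part (b) is restricted to extendible copulas because otherwise $\delta_2$ or $\delta_3$ may vanish at a fixed $\tau<1$.

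\section{Discussion}\label{sec:disc}

For $d\ge4$, condition (M.1) follows from full exchangeability once $\tau$ is bounded away from one, and extendibility also gives positive definiteness. Example~\ref{ex:two} shows that a separate assumption is needed as soon as there are two clusters.

The logarithm in \eqref{eq:main} is a feature of Kendall's tau. PND suggest extending their tests to Spearman's rho, say $\varrho$. Its influence function is $12U_iU_j$ plus terms in one variable, so the proof of Lemma~\ref{lem:basic}(a) gives $36\,\E\{(U_1-U_2)^2(U_3-U_4)^2\}$ for the third eigenvalue. For extendible copulas, de Finetti's theorem and Jensen's inequality bound this below by $(1-\varrho)^2$, with no logarithmic loss.

We have not found the exact infimum of $\delta_3$ at a fixed $\tau<\tau_d$, nor the best constant in Theorem~\ref{thm:M1}. We also do not claim that Theorem~\ref{thm:main}(a) has the right order for negative $\tau$. Finally, Theorem~\ref{thm:uniform} concerns the whole null distribution. It does not say in which direction the size of a test errs at a given level.

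\appendix
\numberwithin{equation}{section}

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $\bs c$ have entries $c_{13}=c_{24}=1$ and $c_{14}=c_{23}=-1$, and zeros elsewhere. It has norm $2$ and lies in the range of $\Proj_3$. Hence $\delta_3=\bs c^\top\Sig\bs c/4=\E[\{\bs c^\top g(\X)\}^2]$. Now $g_{ij}(\X)=4C_{12}(U_i,U_j)-2U_i-2U_j+1-\tau$. All terms but the first cancel in the contrast, so $|\bs c^\top g(\X)|=4\mu(R)$. This proves (a).

Exactly $f(N)$ of the $p$ pairs have $s_i\ne s_j$, which gives (b).

In (c), a discordance requires both observations to fall in $[0,w]^d$, an event of probability $w^2$. The rectangle $R$ has no mass unless the observation falls in that cube, which has probability $w$, and its mass is then multiplied by $w$. \qed

\section{Proofs from Section~\ref{sec:eigen}}\label{app:eigen}

Let $N_0$ be the number of indices $i$ with $\pi(i)=d$ or $\pi'(i)=1$. It is independent of the order statistics, equals $1$ with probability $1/d$, and equals $2$ otherwise. Therefore
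\begin{equation}\label{eq:N0}
\frac{4\,\E f(N_0)}{d(d-1)}=\frac{8d-12}{d^2}=1-\tau_d\in\Big[\frac5d,\frac8d\Big].
\end{equation}

\subsection{Auxiliary lemmas}

Throughout this subsection, $C$ is exchangeable and $\zeta=\delta_3^{1/2}$. For $2\le k\le d/2$, consider the trimmed range
\[
I_k=[a_k,b_k]=[X_{(k)},X_{(d+1-k)}].
\]
Write $I\sim I'$ when two intervals intersect, and set $\omega_k=\Prob(I_k\sim I_k')$. This sequence is non-increasing in $k$.

\begin{lemma}\label{lem:crude}
For $2\le k\le d/2$, one has $\omega_k\le288(d/k)^8\zeta$.
\end{lemma}

\begin{proof}
First let $d=4$. Denote the order statistics of $\X$ and $\X'$ by $x_1,\dots,x_4$ and $y_1,\dots,y_4$. Put $R_x=[x_1,x_3]\times[x_2,x_4]$ and define $R_y$ likewise. Suppose that $I_2\sim I_2'$. After swapping the two vectors if necessary, $x_2<y_2<x_3$. There are three cases:
\begin{itemize}
\item if $x_1<y_1$, then $(y_1,y_2)\in R_x$;
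\item if $y_4<x_3$, then $(y_2,y_3)\in R_x$;
\item otherwise $y_1<x_1$ and $x_3<y_4$, so $(x_2,x_3)\in R_y$.
\end{itemize}
So one of the twelve ordered pairs of coordinates of one vector lies in the rectangle of the other. Hence $\omega_2\le24\,\E\mu(R_x)$. Given the order statistics, $R$ equals $R_x$ or its transpose with probability at least $1/3$. As $\mu$ is symmetric, $\omega_2\le72\,\E\mu(R)\le18\zeta$.

For general $d$, the event that $\pi(1),\pi(2)\le k$ and $\pi(3),\pi(4)>d-k$ has probability at least $k^4/(4d^4)$. On this event, the interval between the two middle values of $X_1,\dots,X_4$ contains $I_k$. The first part, applied to the four-dimensional margin, gives $\{k^4/(4d^4)\}^2\omega_k\le18\zeta$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $Q$ be a probability measure, and let $A,B_1,B_2$ be measurable sets of pairs. Suppose that $(x,y),(\tilde x,y)\in A$ implies $(x,\tilde x)\in B_1$, and that $(x,y),(x,\tilde y)\in A$ implies $(y,\tilde y)\in B_2$. Then $Q^{\otimes2}(A)^2\le Q^{\otimes2}(B_1)\,Q^{\otimes2}(B_2)$.
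\end{lemma}

\begin{proof}
Let $\phi(x)$ and $\psi(y)$ be the measures of the sections of $A$ at $x$ and at $y$. Both are positive almost everywhere on $A$. If $(x,y)\in A$, the section of $B_1$ at $x$ has measure at least $\psi(y)$. Averaging over such $y$ and integrating in $x$ gives $Q^{\otimes2}(B_1)\ge\int_A(\psi/\phi)\,dQ^{\otimes2}$. Similarly, $Q^{\otimes2}(B_2)\ge\int_A(\phi/\psi)\,dQ^{\otimes2}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Now fix an integer $m$ with $2\le m\le d/2$. For $2\le k<m$, set
\[
\alpha_k^+=\Prob\{I_m'\subset(b_m,b_k)\},\qquad \alpha_k^-=\Prob\{I_m'\subset(a_k,a_m)\},\qquad
\beta_k=\Prob(I_k\sim I_m'),
\]
and $\alpha_k=\alpha_k^++\alpha_k^-$. Call the ranks $m,\dots,d+1-m$ \emph{central}. The probability that two given coordinates both have central rank is
\[
\gamma=\frac{(d-2m+2)(d-2m+1)}{d(d-1)} .
\]

\begin{lemma}\label{lem:energy}
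One has $64\gamma^3\sum_{2\le k<m}(k-1)\alpha_k^2\le d^2\zeta^2$.
\end{lemma}

\begin{proof}
Consider the event that one of $\pi(1),\pi(2)$ and one of $\pi(3),\pi(4)$ are central, and that the smaller of the other two ranks is $d+1-k$. Its probability is
\[
\frac{8(k-1)\gamma}{(d-2)(d-3)}\ge\frac{8(k-1)\gamma}{d^2}.
\]
On this event $R\supset[b_m,b_k]^2$, so $\mu(R)\ge\gamma\,\Prob\{I_m'\subset(b_m,b_k)\mid\X\}$. The right-hand side depends only on the order statistics. There is a mirror-image event for the lower tail, and all these events are disjoint. By Lemma~\ref{lem:basic}(a) and Jensen's inequality,
\[
\zeta^2\ge128\gamma^3d^{-2}\sum_{2\le k<m}(k-1)\{(\alpha_k^+)^2+(\alpha_k^-)^2\}.
\]
The claim follows because $(\alpha_k^+)^2+(\alpha_k^-)^2\ge\alpha_k^2/2$.
\end{proof}

\begin{lemma}\label{lem:compare}
For $2\le k<m$, one has $\beta_k\le\alpha_k+\omega_m+2(\omega_k\omega_m)^{1/2}$ and $\omega_k\le6\beta_k$.
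\end{lemma}

\begin{proof}
Suppose that $I_m'$ meets $I_k$ but not $I_m$, and that neither event defining $\alpha_k$ occurs. Then $A=\{b_m<a_m'\le b_k\le b_m'\}$ or its mirror image occurs. If two values of $\X$ are related by $A$ to the same $\X'$, both their intervals $I_k$ contain $a_m'$. If two values of $\X'$ are related to the same $\X$, both their intervals $I_m'$ contain $b_k$. Lemma~\ref{lem:graph} gives $\Prob(A)\le(\omega_k\omega_m)^{1/2}$, and the first inequality follows.

Next, suppose that $I_k\sim I_k'$, but that $I_k\not\sim I_m'$ and $I_m\not\sim I_k'$. Up to swapping the two vectors, $A=\{b_m<a_k'\le b_k<a_m'\}$ occurs. If two values of $\X$ are related by this $A$ to the same $\X'$, the larger of their points $b_m$ lies in the interval $I_k$ of the other. If two values of $\X'$ are related to the same $\X$, the smaller of their points $a_m'$ lies in the interval $I_k'$ of the other. Lemma~\ref{lem:graph} thus applies with sets $B_1,B_2$ of probability at most $2\beta_k$, and gives $\Prob(A)\le2\beta_k$. Hence $\omega_k\le2\beta_k+2\Prob(A)\le6\beta_k$.
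\end{proof}

\begin{lemma}\label{lem:count}
With $\eta=m/d$,
\[
\tau_d-\tau\le20\,\omega_m+\frac8d\sum_{2\le k<m}(\alpha_k+2\eta\,\omega_k).
\]
\end{lemma}

\begin{proof}
Let $O=\{a_m<a_m'\}$, an event of probability $1/2$. As $f(N)$ is unchanged when $\X$ and $\X'$ are swapped, $\E f(N)=2\E\{f(N);O\}$.

Let $N_1$ count the indices with $X_i>X_i'$, $\pi(i)\ne d$ and $\pi'(i)\ne1$. Then $N\le N_0+N_1$. The function $f$ increases on $\{0,1,2\}$ and its increments are at most $d-1$, so $f(N)\le f(N_0)+(d-1)N_1$. Given the order statistics, $N_1$ has mean $M/d$, where
\[
M=\#\{(i,j):i\le d-1,\ j\ge2,\ X_{(i)}>X'_{(j)}\}.
\]
Lemma~\ref{lem:basic}(b) and \eqref{eq:N0} now give $\tau_d-\tau\le8d^{-2}\E(M;O)$.

We claim that on $O$,
\begin{equation}\label{eq:M}
M\le d^2\,\ind(I_m\sim I_m')+\sum_{2\le k<m}\big\{d\,\ind(I_k\sim I_m')+d\,\ind(I_m\sim I_k')+2m\,\ind(I_k\sim I_k')\big\}.
\end{equation}
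It suffices to treat the case $b_m<a_m'$. Take a pair counted by $M$ and put $k=d+1-i\ge2$. At least one of $k$ and $j$ is smaller than $m$. If $k<m\le j$, then $I_k\sim I_m'$. If $j<m\le k$, then $I_m\sim I_j'$. If both are smaller than $m$, the two trimmed ranges with index $\min(k,j)$ intersect, and at most $2m$ such pairs share this minimum. This proves \eqref{eq:M}.

The right-hand side of \eqref{eq:M} is symmetric in $\X$ and $\X'$, so its integral over $O$ is half its mean. Therefore
\[
\tau_d-\tau\le4\omega_m+\frac8d\sum_{2\le k<m}(\beta_k+\eta\,\omega_k).
\]
Lemma~\ref{lem:compare} gives $\beta_k\le\alpha_k+\eta\omega_k+2\omega_m/\eta$. The sum has fewer than $\eta d$ terms, and the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We first bound the $\omega_k$. Lemma~\ref{lem:compare} and the inequality $12(\omega_k\omega_m)^{1/2}\le\omega_k/2+72\omega_m$ give
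\[
\omega_k\le12\alpha_k+156\,\omega_m\qquad(2\le k<m).
\]
Use this with $m=m_0=\max(2,\lceil d/4\rceil)$. Then $\gamma\ge1/6$, and $\omega_k\le K\zeta$ for $k\ge m_0$ by Lemma~\ref{lem:crude}. Together with Lemma~\ref{lem:energy} and the monotonicity of $\omega_k$, this yields
\begin{equation}\label{eq:omega}
\sum_{2\le k\le d/2}(k-1)\omega_k^2\le Kd^2\zeta^2,\qquad \omega_k\le K\zeta d/k .
\end{equation}

We may assume that $\Delta=\tau_d-\tau>0$. Then $1-\tau>5/d$ by \eqref{eq:N0}, so $1<\ell<\log d$. Now choose $m=\max(2,\lceil d\ell^{-1/4}/4\rceil)\le m_0$. With $\eta=m/d$,
\[
\ell^{-1/4}/4\le\eta\le\min(1/2,K\ell^{-1/4}),\qquad \gamma\ge\max\{1/6,(1-2\eta)^2\}.
\]
In particular, $\gamma^{-3/2}\le1+K\eta$.

Split the sum in Lemma~\ref{lem:count} at $k_0=1+\lfloor\eta\Delta d/16\rfloor$. Each summand is at most $2$, so the terms with $k\le k_0$ contribute at most $\eta\Delta$. For the other terms, apply the Cauchy--Schwarz inequality with weights $k-1$, followed by Lemma~\ref{lem:energy} and \eqref{eq:omega}. This gives
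\[
(1-\eta)\Delta\le K\zeta/\eta+(\gamma^{-3/2}+K\eta)\,\zeta H^{1/2},\qquad H=\sum_{k_0<k<m}\frac1{k-1}\le1+\log\frac d{k_0}.
\]
Since $k_0\ge\max(1,\eta\Delta d/16)$, we have $1-\tau\le\Delta+8/d\le20k_0/(\eta d)$. Hence $H\le\ell+\log(1/\eta)+3$, and so $H^{1/2}\le\ell^{1/2}+K$. It follows that $\Delta\le\zeta(\ell^{1/2}+K\ell^{1/4})$. Squaring completes the proof. \qed

\subsection{The copulas of Example~\ref{ex:family}}

For the vector $\X$ of Example~\ref{ex:family}, write $Z_i=X_i-V$, with positive and negative parts $Z_i^+$ and $Z_i^-$. Let $W$ be the shorter of the lengths $|A_1|$ and $|A_2|$, and let
\[
W_\pm=\max_{i\in\{1,2\},\,j\in\{3,4\}}\min(Z_i^\pm,Z_j^\pm).
\]
Put $r=(d-4-2m)/d$, and read $z_1$ as $0$ when $m=0$.

\begin{lemma}\label{lem:family}
One has
\begin{align}
\tau_d-\tau&\ge\frac{16r^2}{d}\Big(1-\frac{z_1}2\Big)\sum_{k=1}^mz_k,\label{eq:gain}\\
\mu(R)&\le W_++W_-+\frac4d\sum_{k=1}^m\min(W,z_k)+\frac{8z_1}d.\label{eq:cost}
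\end{align}
If $m=0$, then $\tau=\tau_d$ and $\delta_3=0$.
\end{lemma}

\begin{proof}
By symmetry, we may condition on $V<V'$ when computing $\E f(N)$. Then $X_i>X_i'$ at the $N_0$ indices that carry the largest value of $\X$ or the smallest value of $\X'$. At any other index, $X_i>X_i'$ holds exactly when both values are inner and $Z_i-Z_i'>V'-V$. The number $N_1$ of these indices is at most $2m$, so
\[
f(N)-f(N_0)=N_1(d-2N_0-N_1)\ge rdN_1 .
\]
Count only the indices with $(Z_i,Z_i')=(z_k,0)$ or $(0,-z_k)$. As $\Prob(|V-V'|<z)=2z-z^2$, the conditional mean of $N_1$ is at least $2r\sum_k(2z_k-z_k^2)$. Lemma~\ref{lem:basic}(b) and \eqref{eq:N0} give \eqref{eq:gain}. If $m=0$, then $N=N_0$ and $\tau=\tau_d$.

Next, split $\mu(R)=\Prob(X_1'\in A_1,X_2'\in A_2\mid\X)$ according to the number of outer values among $X_1',X_2'$. The value $4-V'$ can lie in $A_1$ or $A_2$ only if that interval has the endpoint $4-V$ and $V'\ge V$. Likewise, the value $-2-V'$ requires the endpoint $-2-V$ and $V'\le V$. So the case of two outer values has probability zero.

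Suppose that $X_1'=4-V'\in A_1$ and that $X_2'\in A_2$ is inner. The endpoint $4-V$ is taken by $A_1$, so $\max A_2\le V+z_1$. Hence $V\le V'\le V+2z_1$, and this case has probability at most $2z_1/d$. There are four such cases, which gives the last term of \eqref{eq:cost}.

If both values are inner, $V'$ must lie in $(A_1-Z_1')\cap(A_2-Z_2')$. The length of this set is at most $W$, and at most $|A_1\cap A_2|+|Z_1'|+|Z_2'|$. It is therefore at most
\[
|A_1\cap A_2|+\min(W,|Z_1'|)+\min(W,|Z_2'|).
\]
Splitting $A_1\cap A_2$ at $V$ shows that $|A_1\cap A_2|\le W_++W_-$, and \eqref{eq:cost} follows. If $m=0$, only one $Z_i$ is positive and only one is negative, so $W_\pm=0$ and $\mu(R)=0$.
\end{proof}

\begin{lemma}\label{lem:harmonic}
Suppose that $m\ge1$ and $z_k=\theta d/(k+\eps d)$ with $0<\theta\le\eps$. Then $\delta_3^{1/2}\le16\theta H^{1/2}+K\theta$, where $H=\sum_{k=1}^m(k+\eps d)^{-1}$.
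\end{lemma}

\begin{proof}
We bound the $L^2$ norms of the terms in \eqref{eq:cost}, using $kz_k\le\theta d$. The last term is at most $8\theta$.

The variable $\min(Z_1^+,Z_3^+)$ equals $z_k$ with probability $2k/\{d(d-1)\}$ for $1\le k\le m$, and is zero otherwise. As $H\le d-1$,
\[
\E W_\pm^2\le\frac{8}{d(d-1)}\sum_kkz_k^2\le\frac{8\theta^2Hd}{d-1}\le8\theta^2(H+1).
\]
The product $W_+W_-$ vanishes unless each of the pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$ has one positive and one negative member. Hence
\[
\E(W_+W_-)\le\frac{4(\sum_k2kz_k)^2}{d(d-1)(d-2)(d-3)}\le K\theta^2 .
\]
So $W_++W_-$ has $L^2$ norm at most $4\theta H^{1/2}+K\theta$.

Put $\tilde W=\min(W,z_1)$. Since $\min(W,z_k)\le(\tilde W\theta d/k)^{1/2}$, the remaining term of \eqref{eq:cost} is at most $8(\theta\tilde W)^{1/2}$. For $0<x<z_1$, at most $2+2\theta d/x\le4\theta d/x$ of the $|Z_i|$ exceed $x$. Therefore
\[
\E\min(|Z_1|,|Z_3|,z_1)\le\int_0^\infty\min\{1,(4\theta/x)^2\}\,dx=8\theta .
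\]
Now $\tilde W$ is at most twice the largest of four such minima, so $\E\tilde W\le64\theta$. The remaining term thus has $L^2$ norm at most $64\theta$. Lemma~\ref{lem:basic}(a) gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b), (c) and Corollary~\ref{cor:threshold}}

Denote the prescribed value of Kendall's tau by $t$, and put $\eps=1-t$, $\ell=\ell(t)$ and $\Delta=\tau_d-t$. By Lemma~\ref{lem:basic}(c), it suffices to find a copula with $\tau\le t$ that satisfies the required bound on $\delta_3$. If $\Delta\le0$, take $m=0$ in Lemma~\ref{lem:family}.

Suppose that $\Delta>0$. As $t\ge0$, this forces $d\ge7$. Also $5/d<\eps\le1$, $\Delta\le\eps$ and $1<\ell<\log d$. Choose $m=\lceil d/(8\ell)\rceil\le\lceil d/8\rceil$. Then $r\ge\max(1/9,1-7/\ell)$. The sum $H$ of Lemma~\ref{lem:harmonic} satisfies
\[
H\ge\log\Big(1+\frac m{1+\eps d}\Big)\ge\log\Big(1+\frac{e^\ell}{64\ell}\Big),\qquad\text{so that}\qquad \frac{\ell}{H}\le1+K\ell^{-1/2}.
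\]
Set $x=\Delta/(16r^2H\eps)$, and note that $x\le K/\ell$.

If $x\le1/4$, use the $z_k$ of Lemma~\ref{lem:harmonic} with $\theta=\eps x(1+x)$. Then $z_1\le x(1+x)$, which implies $(1+x)(1-z_1/2)\ge1$. By \eqref{eq:gain}, $\tau_d-\tau\ge16r^2(1-z_1/2)\theta H\ge\Delta$, so $\tau\le t$. Moreover,
\[
\delta_3^{1/2}\le\frac{(1+x)\Delta}{r^2H^{1/2}}\,(1+KH^{-1/2})\le\frac{\Delta}{\ell^{1/2}}\,(1+K\ell^{-1/2}).
\]
If $x>1/4$, then $\ell\le K$ and $\Delta>4r^2H\eps\ge1/K$. In this case $C_\perp$, which has $\tau=0\le t$ and $\delta_3=4/9$, satisfies the bound once the constant is large enough. This proves (b).

For (c), note that $\tau$ and $\delta_3$ depend only on the four-dimensional margin. The lower bound follows from (a) by letting the dimension tend to infinity. For the upper bound, fix $t$ and take the copulas from (b) in all dimensions. Along a subsequence, all finite-dimensional margins converge weakly to those of an infinite exchangeable sequence of uniform variables. Weak convergence of copulas implies their uniform convergence. Hence $\tau=4\E C_{12}(U_1,U_2)-1$ and $\delta_3=16\E\{\mu(R)^2\}$ converge too, while $\tau_d\to1$. This proves (c).

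In Corollary~\ref{cor:threshold}, $\delta_3=0$ implies $\tau\ge\tau_d$ by (a). Every value in $[\tau_d,1]$ is attained, by Lemma~\ref{lem:family} with $m=0$ and Lemma~\ref{lem:basic}(c). For extendible copulas, the smallest eigenvalue is $\delta_3$, which is positive for $\tau<1$ by (c). If $\tau=1$, all $D_{ij}$ vanish and $\Sig=\bs0$. \qed

\section{Proofs from Section~\ref{sec:M1}}\label{app:M1}

\subsection{Proof of Theorem~\ref{thm:M1}}

\emph{Lower bound.} Let $x_1\le\dots\le x_4$ and $y_1\le\dots\le y_4$ be the ordered values of the first four coordinates of $\X$ and $\X'$. Write $D_{ij}=D(X_i,X_j)$, where $D$ is a symmetric function, and set
\[
Q=2D(x_1,x_4)-D(x_1,x_2)-D(x_3,x_4).
\]
The coefficients sum to zero and their squares sum to six. Hence $Q^2\le6\sum_{1\le i<j\le4}(D_{ij}-\bar D)^2$, and \eqref{eq:v} gives
\begin{equation}\label{eq:Qup}
\E Q\le\tfrac32\,v^{1/2}.
\end{equation}

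Let $n_k$ be the number of $y$'s below $x_k$, and $n_k'$ the number of $x$'s below $y_k$. For $k<l$, the number of ordered pairs $(y_i,y_j)$, $i\ne j$, that are discordant with $(x_k,x_l)$ is
\[
n_k(4-n_l)+(4-n_k)n_l-(n_l-n_k)=5n_k+3n_l-2n_kn_l .
\]
Its conditional mean given $\X$ is $12D(x_k,x_l)$. Consequently,
\[
24\,\E Q=\E\{\psi(\bs n)+\psi(\bs n')\},\qquad \psi(\bs n)=(3-2n_1)(n_4-n_2)+(2n_4-5)(n_3-n_1).
\]
If $[x_1,x_4]$ and $[y_1,y_4]$ are disjoint, both terms vanish. We show that otherwise their sum is at least $6$. By symmetry, assume that $x_2<y_2$.

Suppose first that $x_3<y_2$. Let $i$ be the number of $x$'s above $y_1$, and let $j=n_4$. Both lie in $\{1,2,3,4\}$. For $i=1,2,3,4$, the triple $(n_1,n_2,n_3)$ equals $(0,0,0)$, $(0,0,1)$, $(0,1,1)$, $(1,1,1)$, so $\psi(\bs n)$ equals $3j$, $5j-5$, $5j-8$, $j-1$. By reflection, $\psi(\bs n')$ is given by the same rule with $i$ and $j$ swapped. The sums are in the left table below.

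Suppose next that $x_2<y_2<x_3$, so that $n_2'=2$. For $n_1'=0,1,2$, the pair $(n_1,n_2)$ equals $(1,1)$, $(0,1)$, $(0,0)$. There are six interlacings of $x_3,x_4$ with $y_3,y_4$. The sums are in the right table.
\[
\begin{array}{c|rrrr}
i\backslash j&1&2&3&4\\\hline
1&6&6&6&12\\
2&6&10&12&16\\
3&6&12&14&14\\
4&12&16&14&6
\end{array}
\qquad\quad
\begin{array}{c|cccccc}
n_3,n_4&2,2&2,3&2,4&3,3&3,4&4,4\\
n_3',n_4'&4,4&3,4&3,3&2,4&2,3&2,2\\\hline
n_1'=0&18&18&12&16&14&10\\
n_1'=1&12&16&18&14&20&20\\
n_1'=2&8&12&18&10&20&24
\end{array}
\]
Thus $\E Q\ge\omega/4$, where $\omega$ is the probability that the two ranges intersect. Lemma~\ref{lem:basic}(b), applied in dimension four, gives $1-\tau\le4\omega/3$. So $\E Q\ge3(1-\tau)/16$, and \eqref{eq:Qup} yields $v\ge(1-\tau)^2/64$.

\smallskip\noindent
\emph{Upper bound.} Let $\eps=1-\tau$, $k=\lfloor1/\eps\rfloor$ and $w=(\eps/k)^{1/2}$. Then $kw\le1$ and $w\le\sqrt2\,\eps$. Place rescaled copies of $C_\perp$ on $k$ consecutive cubes of side $w$ along the main diagonal, and put the remaining mass on the rest of the diagonal. This copula is extendible, and its Kendall's tau is $1-kw^2=\tau$. On each cube, $D_{ij}$ is $w$ times its counterpart for $C_\perp$, and elsewhere it is zero. As $v\le4/9$ for $C_\perp$, we obtain $v\le(4/9)kw^3\le(2/3)\eps^2$. \qed

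\subsection{Proof of Proposition~\ref{prop:general}}

Work with $\bs U\sim C$. Put $\theta=\E\bar D=(1-\ave\tau_{ij})/2$, which we may assume positive, and $\kappa=\E\ave|D_{ij}-\bar D|\le v^{1/2}/4$. Let $b$ be the sample median of $U_1,\dots,U_d$, let $r_i=|U_i-b|$, and let $\bar r$ be the mean of the $r_i$. We have $D_{ij}\ge|U_i-U_j|$, and a median minimizes the sum of absolute deviations. Hence $\bar r\le\ave|U_i-U_j|\le\min(\bar D,2\bar r)$.

If $s_i\ne s_j$, then $|U_i-U_i'|\le2\max(|U_i-U_j|,|U_i'-U_j'|)$. So $\E D_{ij}\le8\E|U_i-U_j|$, a crude form of the inequality of \cite{DG}. It follows that $\E\bar r\ge\theta/16$.

Let $w_i=1$ at the $\lfloor d/2\rfloor$ largest coordinates of $\bs U$, $w_i=-1$ at the $\lfloor d/2\rfloor$ smallest, and $w_i=0$ at the remaining one, if any. Set $Z=d^{-1}\sum_iw_is_i$. Since $\sum_iw_i=0$,
\[
\E(Z\mid\bs U)=2\bar r,\qquad \E(Z^2\mid\bs U)=-\frac2{d^2}\sum_{i\ne j}w_iw_jD_{ij}\le\frac{2\bar D}d+2\ave|D_{ij}-\bar D| .
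\]
Thus $\E Z\ge\theta/8$ and $\E Z^2\le2\theta/d+2\kappa$.

For fixed $x$ and $t\ge0$, the event $\{|b-x|\le t,\ \bar D\le t\}$ forces at least half of the $U_i$ to lie within $3t$ of $x$. The margins are uniform, so
\begin{equation}\label{eq:ball}
\Prob(|b-x|\le t,\ \bar D\le t)\le12t .
\end{equation}
Hence $G=\{|b-b'|\le4\max(\bar D,\bar D')\}$ has probability at most $96\theta$.

On $G^c$, we have $|Z|\le(2/d)\,\#\{i:s_i\ne\sgn(b-b')\}$. Such an index has $r_i+r_i'\ge|b-b'|$. If also $r_i\ge r_i'$, then $|b-b'|\le2r_i$ and $\max(\bar D,\bar D')<r_i/2$. By \eqref{eq:ball}, the conditional probability of this given $\bs U$ is at most $24r_i\ind(r_i>2\bar D)\le48(r_i-\bar D)_+$. The case $r_i'\ge r_i$ is symmetric. At least half of the indices $j\ne i$ have $D_{ij}\ge|U_i-U_j|\ge r_i$, so $d^{-1}\sum_i\E(r_i-\bar D)_+\le2\kappa$. Therefore $\E(|Z|;G^c)\le384\kappa$.

The Cauchy--Schwarz inequality on $G$ now gives
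\[
\theta/8\le\{192\,\theta(\theta/d+\kappa)\}^{1/2}+384\kappa .
\]
For $d\ge10^5$, this forces $\kappa>10^{-5}\theta$, and the claim follows. \qed

\section{Proofs from Section~\ref{sec:null}}\label{app:null}

Here $d$ is fixed, and implied constants may depend on it. For $j\in\{2,3\}$, set
\[
\bs Y_{\nu j}=\Proj_jg(\X_\nu),\qquad \bs S_j=\sum_{\nu=1}^n\bs Y_{\nu j},\qquad B_j=\sum_{\nu=1}^n\|\bs Y_{\nu j}\|^2 .
\]
The $\bs Y_{\nu j}$ are uniformly bounded and centered, with covariance matrix $\delta_j\Proj_j/4$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:linear}
Uniformly over $n\ge2$ and exchangeable copulas,
\[
\E\|\hat{\bs S}_j-\bs S_j\|^2+\E(\hat B_j^{1/2}-B_j^{1/2})^2=O(1-\tau).
\]
\end{lemma}

\begin{proof}
Each coordinate of $h$ has variance $1-\tau^2\le2(1-\tau)$. The degenerate term in the Hoeffding decomposition of $\tauh$ therefore has second moment $O\{(1-\tau)/n^2\}$, which gives the first bound.

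Given $\X_\nu$, the vector $\tauh^{(\nu)}-\E\tauh-g(\X_\nu)$ is an average of $n-1$ centered i.i.d.\ terms. Its unconditional second moment is $O\{(1-\tau)/n\}$, and so is that of $\tauh-\E\tauh$. Sum over $\nu$ and use the triangle inequality in $\mathbb R^{np}$ to obtain the second bound.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $C_n^0$ be extendible copulas whose Kendall's taus tend to one. Fix $\lambda\ge1$ and, for $n\ge\lambda$, put $C_n=(1-\lambda/n)C_n^0+(\lambda/n)C_\perp$. Then $C_n$ is extendible, and its values of $\tau$, $v$ and $\delta_3$ differ from those of $C_n^0$ by at most $K\lambda/n$. Under $C_n$, one has $\Prob(\|\bs Y_{13}\|\ge1)\ge8^{-4}\lambda/n$ for all large $n$.
\end{lemma}

\begin{proof}
Mixtures of extendible copulas are extendible. The three parameters are means of bounded functions of at most three independent observations, and $C_n$ is within $\lambda/n$ of $C_n^0$ in total variation. This gives the first claims.

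The bivariate margin of $C_n$ converges to the comonotone copula, so it eventually gives mass at least $1/2$ to $[1/8,7/8]^2$. Under $C_\perp$, the rectangle $R$ contains this square with probability at least $8^{-4}$. The last claim follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}(a)}

Suppose that $n\eps_n^2\to\infty$, and take any sequence of copulas in the stated classes. By Theorem~\ref{thm:M1}, $nv\to\infty$. Every subsequence has a further subsequence along which the correlation matrix $\PP\Sig\PP/v$ converges. Along it, Lindeberg's theorem and Lemma~\ref{lem:linear} show that $(n/v)^{1/2}\PP\tauh$ and $\bs Z/v^{1/2}$ have the same Normal limit. The limit has continuous margins, so both convergences are uniform over hyper-rectangles. Hence $\rho_n\to0$.

Conversely, suppose that $\eps_n\le cn^{-1/2}$ along a subsequence. By Theorem~\ref{thm:M1}, there are extendible copulas $C_n^0$ with $1-\tau=2cn^{-1/2}$ and $v=O(1/n)$. Apply Lemma~\ref{lem:mix} with $\lambda=1$. For large $n$, the copula $C_n$ has $\tau\le1-\eps_n$ and $v=O(1/n)$.

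By exchangeability, the first coordinate of $\PP g(\X)$ has absolute value at least $p^{-1/2}$ with probability at least $8^{-4}/(pn)$. So $nv$ is bounded above and away from zero, and Lindeberg's condition fails. The summands in each row are i.i.d., so by Feller's converse their standardized sum does not converge to $\mathcal N(0,1)$. As $\tau\to1$, Lemma~\ref{lem:linear} transfers this to the first coordinate of $(n/v)^{1/2}\PP\tauh$. Thus $\rho_n(C_n)\not\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}(b)}

Suppose that $n\eps_n^2/\log n\to\infty$, and take any sequence of copulas in the stated classes. Then $\ell=O(\log n)$, and Theorem~\ref{thm:main}(c) gives $n\delta_2\ge n\delta_3\to\infty$. By Lindeberg's theorem, the uncorrelated vectors $\bs S_j/(n\delta_j/4)^{1/2}$ converge jointly to independent $\mathcal N_p(\bs0,\Proj_j)$ vectors. Also $\mathrm{var}(B_j)=O(\E B_j)$, so $B_j/(nq_j\delta_j/4)\to1$ in probability. Lemma~\ref{lem:linear} and \eqref{eq:E} show that $E_{np}$ converges in law to $\chi^2_{p-1}$. This proves sufficiency.

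Conversely, suppose that $\eps_n\le c(\log n/n)^{1/2}$ along a subsequence. By Theorem~\ref{thm:main}(c), there are extendible copulas $C_n^0$ with $1-\tau=2c(\log n/n)^{1/2}$ and $\delta_3=O(1/n)$. Form $C_n$ as in Lemma~\ref{lem:mix}, with a large fixed $\lambda$. Eventually its Kendall's tau is at most $1-\eps_n$. We show that under $C_n$ the statistic has too little variance to converge to $\chi^2_{p-1}$. Below, $n$ is large and $c_1,c_2,c_3>0$ do not depend on $n$ or $\lambda$.

Let $G=\{B_2\ge1,B_3\ge1\}$. On $G$, define $T_n=\sum_jq_j\|\bs S_j\|^2/B_j$, so that
\[
T_n-(p-1)=\sum_{j=2}^3\frac{q_j}{B_j}\sum_{\nu\ne\eta}\bs Y_{\nu j}^\top\bs Y_{\eta j}.
\]
Let $\mathcal F$ be generated by the order statistics of each of the $n$ observations. The norms $\|\bs Y_{\nu j}\|$, and hence $G$, are $\mathcal F$-measurable. Given $\mathcal F$, the vectors $g(\X_\nu)$ are independent, and their laws are invariant under permutations of the $d$ variables. Their conditional means are thus constant vectors, and their conditional second moment matrices are combinations of $\Proj_1,\Proj_2,\Proj_3$. It follows that $\bs Y_{\nu2}$ and $\bs Y_{\nu3}$ are conditionally centered and uncorrelated, with covariance matrices $\|\bs Y_{\nu j}\|^2\Proj_j/q_j$. On $G$, therefore, $\E(T_n\mid\mathcal F)=p-1$ and
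\begin{equation}\label{eq:deficit}
\E\{(T_n-p+1)^2\mid\mathcal F\}=2(p-1)-2\sum_{j=2}^3\frac{q_j}{B_j^2}\sum_{\nu=1}^n\|\bs Y_{\nu j}\|^4 .
\end{equation}

By Lemma~\ref{lem:mix}, $\E B_3\le c_1\lambda$, and the number $L$ of indices with $\|\bs Y_{\nu3}\|\ge1$ is binomial with mean at least $8^{-4}\lambda$. As $\delta_2\ge\delta_3$, both $\E B_2$ and $\E B_3$ are at least a constant multiple of $\lambda$. Their summands are independent, non-negative and bounded, so $\E e^{-B_j}\le e^{-c_2\lambda}$. Hence $\Prob(G^c)\le2e^{1-c_2\lambda}$.

For large $\lambda$, the inequalities of Markov and Chebyshev show that the events $G$, $\{B_3\le4c_1\lambda\}$ and $\{L\ge8^{-4}\lambda/2\}$ hold together with probability at least $1/2$. Thus \eqref{eq:deficit} gives
\begin{equation}\label{eq:deficit2}
\E\{(T_n-p+1)^2;G\}\le2(p-1)-c_3/\lambda .
\end{equation}

The sequence $T_n\ind_G$ is tight and $\tau\to1$. By Lemma~\ref{lem:linear}, $(E_{np}-T_n)\ind_G\to0$ in probability. Let $\phi(x)=\min\{(x-p+1)^2,\lambda^2\}$, a bounded Lipschitz function. Then \eqref{eq:deficit2} yields
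\[
\limsup_n\E\phi(E_{np})\le2(p-1)-c_3/\lambda+2\lambda^2e^{1-c_2\lambda}.
\]
On the other hand, $\chi^2_{p-1}$ has variance $2(p-1)$ and a finite fourth moment, so $\E\phi(\chi^2_{p-1})\ge2(p-1)-O(\lambda^{-2})$. For large $\lambda$, these two bounds rule out convergence in law to $\chi^2_{p-1}$. \qed

\end{document}
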